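# The exact sample size for the oracle property in partially linear single-index models with high-dimensional Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, to first order, how many observations are needed to select the relevant covariates in a partially linear single-index model. The $d$ covariates are Gaussian, with an unknown covariance matrix whose eigenvalues are bounded above and below. The link and the error density are unknown members of smoothness classes, and the number $s$ of relevant covariates has a known upper bound of the form $d^{o(1)}$. We define a sample size $n^*$ through conditional mutual information and construct a selector, based on exhaustive search, that is consistent when $n\ge(1+\epsilon)n^*$. The resulting estimators converge at the rate $\sqrt{s/n}$ and have asymptotically normal contrasts. Conversely, suppose that the covariates have unit variances, the two parts of the model have equivalent log-dimensions, and the coefficients are placed at random. Then every selector fails when $n\le(1-\epsilon)n^*$, even if it knows everything except the positions. For fixed coefficients in this setting, the range $d=o(n^{1/3})$ of Zhang et al. (2012) is replaced by an exponential range with an exact exponent.

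**AMS subject classifications:** Primary 62G08; secondary 62G20, 62B10, 62J02.

**Keywords and phrases:** Dimension reduction, mutual information, oracle property, partially linear single-index model, sharp threshold, variable selection.

## 1. Introduction

The partially linear single-index model (PLSIM) lets one group of covariates act linearly and a second group act through an unknown function of one linear combination. Carroll et al. (1997) and Liang et al. (2010) studied it in fixed dimension. Zhang et al. (2012) observed that a single eigenvector of a dimension reduction matrix can carry both coefficient vectors. They obtained the oracle property, that is, consistent selection together with asymptotic normality, when the total dimension $d$ is $o(n^{1/3})$ and the number $s$ of relevant covariates is fixed. They left open the cases $d\gg n$ and $s\to\infty$.

Later work treats these cases at the level of orders of magnitude. Cui et al. (2024) allow an exponentially large index part, a linear part of fixed dimension and $s=o(n^{1/2})$, for coefficients of larger order than $\sqrt{\log d/n}$. For Gaussian single-index models with coefficients of order $s^{-1/2}$, Neykov, Lin and Liu (2016) and Neykov, Liu and Cai (2016) showed that selection takes a sample size of order $s\log(d-s)$. Their upper and lower bounds differ by unspecified constants. Optimal rates for sparse sliced inverse regression are given by Lin et al. (2019) and Tan et al. (2020). These inverse regression and least squares methods need the index to be visible in a first moment, which excludes even links.

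Exact constants are known mainly when the form of the observation law is given. Thresholds built from conditional mutual information go back to Malyutov (1978), and were developed for general sparse models by Aksoylar et al. (2017) and Scarlett and Cevher (2017). The latter paper is the closest to ours. It assumes independent covariates and a known observation model, and its bounds match for particular models in several regimes. Jin et al. (2011) found the exact threshold for the Gaussian linear model with independent covariates and fixed coefficients. Ndaoud and Tsybakov (2020) and Reeves et al. (2021) treat other regimes of that model. For finite alphabets and a fixed number of users, it is classical that a multiple access channel need not be known to the decoder (Pokorny and Wallmeier, 1985).

In this paper we find the constant for the PLSIM with Gaussian covariates and $\log s=o(\log d)$. The link and the error density are smooth but unknown. The covariance matrix, the coefficient values and $s$ are also unknown. One formula covers fixed coefficients, many small coefficients, and any mixture of strong and weak ones, and even links are allowed. The sufficient sample size holds for every support. It is also necessary for a randomly placed support, when the variances are one and the two log-dimensions are equivalent. In that case neither the unknown functions nor the correlations cost anything to first order. We know of no earlier exact selection threshold for an index model with an unknown link.

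The construction uses several existing ideas. The pilot estimator is a complexity-penalized likelihood estimator in the sense of Barron and Cover (1991). Upgrading approximate recovery to exact recovery by withholding data follows Hajek et al. (2017). The graph of large correlations is used as in Jin et al. (2014). Our correction of the score is the divergence correction of orthogonal approximate message passing (Ma and Ping, 2017). Here it keeps the pilot's false selections out of the final regression.

Section 2 introduces the model and the critical sample size. Section 3 gives the procedure and the main results, and Section 4 discusses their limits. Assumptions and proofs are in the Appendix.

## 2. Model and information framework

We observe $n$ independent copies of $(\mathbf T,Y)$, where $\mathbf T=(\mathbf X^\tau,\mathbf Z^\tau)^\tau\in\mathbb R^{p+q}$ has covariance $\Sigma$, $d=p+q$, and
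$$Y=\mathbf X^\tau\beta_0+g_0(\mathbf Z^\tau\theta_0)+\varepsilon,\qquad\|\theta_0\|=1.\tag{2.1}$$
Let $\gamma=(\beta_0^\tau,\theta_0^\tau)^\tau$ have support $S$, and put $s=|S|$. All quantities may depend on $n$.

We first note that a routine robustification already gives an exponential range of $d$ under uniform versions of the conditions of Zhang et al. (2012). Let $\mathbf m(y)=\mathrm{Cov}\{\mathbf T,1(Y\le y)\}$, and let $\mathcal M=E\{\mathbf m(Y)\mathbf m(Y)^\tau\}$ be their kernel matrix.

**Proposition 2.1.** *Let $L$ be fixed. Suppose that $s\le L$, $\max_jET_j^4\le L$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. Suppose that the two largest eigenvalues of $\Sigma^{-1}\mathcal M$ differ by at least $1/L$, and that the leading unit eigenvector $v_0$ has support $S$, with nonzero entries at least $1/L$ in modulus. Then there are $c>0$ and a selector that equals $S$ with probability tending to one whenever $\log d\le cn$.*

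The harder questions are the best exponent, and what replaces it when $s$ grows or the coefficients shrink. From now on we assume Conditions (A1)–(A5) of the Appendix. In particular, $\mathbf T$ is Gaussian and $\varepsilon$ has density $e^{-\rho_0}$.

For $D\subset\{1,\dots,d\}$, let $p(y\mid\mathbf T_D)$ be the true conditional density of $Y$ given $\mathbf T_D$. Define
$$I(D)=E\log\frac{p(Y\mid\mathbf T)}{p(Y\mid\mathbf T_D)},\qquad n^*=\max_{|D|<s}\frac{(s-|D|)\log d}{I(D)}.\tag{2.2}$$
Thus $I(D)$ is the information lost per observation by keeping only $D$, while $(s-|D|)\log d$ is the description length saved.

Write $\mathbf W=(V,U)^\tau=(\mathbf X^\tau\beta_0,\mathbf Z^\tau\theta_0)^\tau$. A parameter $\xi=(\beta,\theta,g,\rho)$ has indices $\mathbf W_\xi=(V_\xi,U_\xi)^\tau=(\mathbf X^\tau\beta,\mathbf Z^\tau\theta)^\tau$. Its density and its score with respect to $\mathbf w=(v,u)^\tau$ are
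$$p_\xi(y\mid\mathbf w)=e^{-\rho\{y-v-g(u)\}},\qquad\psi_\xi(y,\mathbf w)=\rho'\{y-v-g(u)\}\,(1,g'(u))^\tau.$$
Let $\xi_0$ be the true parameter, $\psi=\psi_{\xi_0}(Y,\mathbf W)$, $\mathbf J=E(\psi\psi^\tau)$ and $\mathbf C_D=\mathrm{Cov}(\mathbf W\mid\mathbf T_D)$.

**Proposition 2.2.** *Under (A1)–(A4) there are constants $c,C>0$ such that, for every $D$ and $A=S\setminus D$,*
$$c\|\gamma_A\|^2\le I(D)\le\tfrac12\mathrm{tr}(\mathbf J\mathbf C_D)\le C\|\gamma_A\|^2,\tag{2.3}$$
$$I(D)\ge\tfrac12\mathrm{tr}(\mathbf J\mathbf C_D)-C\|\gamma_A\|^3.\tag{2.4}$$
*Consequently $n^*\asymp\log d/\min_{j\in S}\gamma_j^2$ and $n^*\ge cs\log d$.*

The following identity connects the score with dimension reduction. Let $\dot\psi_\xi$ be the Jacobian of $\psi_\xi$ in $\mathbf w$, and put
$$\mathbf B_\xi=-E\dot\psi_\xi(Y,\mathbf W_\xi),\qquad\mathbf A_\xi=E\big[\rho''\{Y-V_\xi-g(U_\xi)\}\,(1,g'(U_\xi))^\tau(1,g_0'(U))\big].$$
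Gaussian integration by parts in $\mathbf T$, with $\varepsilon$ held fixed, gives
$$E\big[\{\psi_\xi(Y,\mathbf W_\xi)+\mathbf B_\xi\mathbf W_\xi-\mathbf A_\xi\mathbf W\}\,\mathbf T^\tau\big]=0\qquad\text{for every }\xi.\tag{2.5}$$
So the linear regression of the corrected score $\psi_\xi+\mathbf B_\xi\mathbf W_\xi$ on $\mathbf T$ involves only the true indices, however wrong $\xi$ is. Moreover, $\mathbf B_\xi$ is the mean of an observable quantity.

## 3. Estimation and main results

### 3.1. Estimation procedure for $S$, $\beta_0$ and $\theta_0$

Fix $\delta\in(0,1)$ and a small constant $\eta>0$. Split the sample into $K=\lceil5/\delta\rceil$ folds of size $m=\lfloor n/K\rfloor$. Let $\bar s$ be the bound on $s$ in (A5).

**Step 1.** For each fold $k$, let $\hat\xi_k$ maximize
$$\sum_{i\text{ in the other folds}}\log p_\xi(Y_i\mid\mathbf W_{\xi,i})-(1+\delta)\,|\mathrm{supp}(\beta,\theta)|\log d$$
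over parameters that satisfy (A2)–(A4) and have at most $\bar s$ nonzero coefficients. Call its support $\hat S_k$.

**Step 2.** For $i$ in fold $k$, put $\hat{\mathbf W}_i=\mathbf W_{\hat\xi_k,i}$ and $\hat\psi_i=\psi_{\hat\xi_k}(Y_i,\hat{\mathbf W}_i)$. Let $\hat{\mathbf B}_k$ and $\hat{\mathbf J}_k$ be the fold averages of $-\dot\psi_{\hat\xi_k}(Y_i,\hat{\mathbf W}_i)$ and $\hat\psi_i\hat\psi_i^\tau$. Define
$$\mathbf Q_i=\hat\psi_i+\hat{\mathbf B}_k\hat{\mathbf W}_i,\qquad\mathbf R_i=(\hat{\mathbf J}_k+\eta\mathbf I)^{-1/2}\mathbf Q_i.$$

**Step 3.** Regress $\mathbf R_i$ on $\mathbf T_{i,D}$ by least squares, separately in each fold and without intercept. Let $\mathrm{RSS}(D)$ be the total residual sum of squares. Let $\hat S$ minimize
$$\mathrm{RSS}(D)+2(1+\delta)|D|\log d$$
subject to $|D|\le\bar s$ and $|D\triangle\hat S_1|\log d\le\eta n$.

**Step 4.** Let $\hat\beta$ be the $\mathbf X$-block of the least squares coefficient of $Y$ on $\mathbf T_{\hat S}$. In fold $k$, regress the second coordinate of $\mathbf Q_i$ on $\mathbf T_{i,\hat S}$ and normalize the $\mathbf Z$-block to a unit vector $\tilde\theta_k$. Choose the signs so that $\tilde\theta_k^\tau\tilde\theta_1\ge0$, and let $\hat\theta$ be the normalized sum of the $\tilde\theta_k$. Coordinates outside $\hat S$ are set to zero.

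### 3.2. Selection consistency

**Theorem 3.1.** *Assume (A1)–(A5), and let $\eta$ be sufficiently small in terms of $L$ and $\delta$. If $n\ge(1+3\delta)n^*$, then $P(\hat S=S)\to1$.*

**Remark 1.** No coverage or irrepresentability condition is needed. For example, let $g_0=\cos$ and let $\mathbf X$ be independent of $\mathbf Z$. Then $E(\mathbf Z\mid Y)=0$, so the matrix $\mathcal M$ carries no information on $\theta_0$. Theorem 3.1 still applies.

### 3.3. Sharpness of the sample size

Fix the lists of nonzero values of $\beta_0$ and $\theta_0$. A *placement* assigns them to distinct coordinates of $\mathbf X$ and $\mathbf Z$, respectively. Let $I_0(A)$ be the value of $I(S\setminus A)$ when $\Sigma=\mathbf I$. For that covariance, $n^*$ does not depend on the placement and equals
$$n_0^*=\max_{\emptyset\ne A\subset S}\frac{|A|\log d}{I_0(A)}.$$

**Theorem 3.2.** *Assume (A1)–(A5), that $\Sigma$ has unit diagonal, and that $\log\min(p,q)/\log d\to1$. Let the placement be uniformly random.*

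(i) *$n^*/n_0^*\to1$ in probability.*

(ii) *If $n\le(1-\delta)n_0^*$ for a fixed $\delta>0$, then $P(\tilde S=S)\to0$ for every selector $\tilde S$. This includes selectors that know $\Sigma$, $g_0$, $\rho_0$ and both lists of values.*

**Remark 2.** In the setting of Theorem 3.2, the two theorems give a sharp threshold at $n_0^*$. Three cases are worth recording.

(a) *Fixed coefficients, link and error law.* Put $C^*=\min_AI_0(A)/|A|$. Consistent selection is possible if $\limsup n^{-1}\log d<C^*$ and impossible if $\liminf n^{-1}\log d>C^*$. For $g_0(u)=u$ and $N(0,\sigma^2)$ errors, $I_0(A)=\frac12\log(1+\|\gamma_A\|^2/\sigma^2)$, which gives the constant of Jin et al. (2011).

(b) *Equal magnitudes.* Let $\beta_0=0$, let the nonzero entries of $\theta_0$ be $\pm s^{-1/2}$ with $s\to\infty$, and fix $g_0$ and $\rho_0$. Then
$$n_0^*\sim s\log d\,\sup_{0<x\le1}\frac{x}{i(x)}.$$
Here $i(x)$ is the mutual information between $G$ and $g_0(\sqrt x\,G+\sqrt{1-x}\,G')+\varepsilon$ given $G'$, for independent standard normal $G,G'$. This supplies the information-theoretic constant for the coefficient pattern of Neykov, Lin and Liu (2016).

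(c) *Weak coefficients.* If $n_0^*/(s\log d)\to\infty$, then (2.3) and (2.4) give
$$n_0^*\sim\frac{2\log d}{E\{\rho_0'(\varepsilon)^2\}\,\min\big[\beta_{\min}^2,\ E\{g_0'(G)^2\}\,\theta_{\min}^2\big]},$$
where $\beta_{\min}$ and $\theta_{\min}$ are the smallest nonzero magnitudes.

### 3.4. Asymptotic distributions of $\hat\beta$ and $\hat\theta$

The vector $\theta_0$ is identified up to sign, so we take the sign of $\hat\theta$ with $\hat\theta^\tau\theta_0\ge0$. Let $\Omega_X$ and $\Omega_Z$ be the diagonal blocks of $\Sigma_{SS}^{-1}$, padded with zeros. Put $\sigma_*^2=E[g_0(U)-UE\{g_0'(U)\}+\varepsilon]^2$.

**Theorem 3.3.** *Under the conditions of Theorem 3.1,*
$$\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_P(\sqrt{s/n}).$$
*Let $\mathbf a$ and $\mathbf b$ be nonrandom unit vectors that vanish off the supports of $\beta_0$ and $\theta_0$, respectively, with $\mathbf b^\tau\theta_0=0$. Then*
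$$\frac{\sqrt n\,\mathbf a^\tau(\hat\beta-\beta_0)}{\sigma_*(\mathbf a^\tau\Omega_X\mathbf a)^{1/2}}\xrightarrow{L}N(0,1),\qquad\frac{\sqrt{nJ_{22}}\,\mathbf b^\tau(\hat\theta-\theta_0)}{(\mathbf b^\tau\Omega_Z\mathbf b)^{1/2}}\xrightarrow{L}N(0,1).$$

**Remark 3.** The rate does not involve $d$, whereas Theorem 3.1 of Zhang et al. (2012) gives $d/\sqrt n$. Normality needs no further restriction on $s$, which may be of order $n/\log d$. We do not claim efficiency. Since $P(\hat S=S)\to1$, any other estimator computed on $\hat S$ also has the limit law of its oracle version.

## 4. Discussion

For Gaussian covariates and a randomly placed support, the oracle property begins at the sample size where selection first becomes possible for a statistician who knows everything except the positions.

The result has four limitations. First, the exact constant uses Gaussian covariates, independent errors and smoothness, which are stronger assumptions than those of Zhang et al. (2012). Under conditions like theirs we prove only Proposition 2.1. Second, the procedure searches over subsets, and we make no claim of polynomial time for growing $s$. Third, for special supports whose members are correlated with one another, we show that $n^*$ is sufficient but not that it is necessary. Fourth, sparsity of polynomial order in $d$ is not covered.

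## Appendix

### A.1. Assumptions

Let $L\ge2$ be a fixed known constant.

(A1) $\mathbf T\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\varepsilon$ is independent of $\mathbf T$.

(A2) $\|\beta_0\|\le L$ and $\|\theta_0\|=1$.

(A3) $|g_0(0)|\le L$, $|g_0'|\le L$, $g_0'$ is $L$-Lipschitz, and $\max_{|u|\le L}|g_0'(u)|\ge1/L$.

(A4) $\varepsilon$ has mean zero and density $e^{-\rho_0}$, where $\rho_0(x)\ge x^2/L-L$, $|\rho_0''|\le L$, and $\rho_0''$ is $L$-Lipschitz.

(A5) $d\to\infty$, and $s\le\bar s$ for a known $\bar s$ with $\log\bar s=o(\log d)$.

Condition (A4) covers normal errors and centered finite location mixtures of normals. If $\log n=o(\log d)$, one may take $\bar s=n$ in Theorem 3.1.

### A.2. Notations and preliminary lemmas

Constants $c,C$ depend only on $L$ and $\delta$. Matrix norms are Frobenius norms unless marked "op". We write "w.h.p." for "with probability tending to one". We take $n=Km$, since the discarded observations affect none of the bounds.

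Any $\rho$ satisfying (A4) is at most $C$ at some point of $[-C,C]$, because $e^{-\rho}$ integrates to one. Also $\rho'^2\le2L(\rho+L)$, because $\rho\ge-L$ and $\rho''\le L$. Hence
$$-L\le\rho(x)\le C(1+x^2),\qquad|\rho'(x)|\le C(1+|x|).$$
By the Arzelà–Ascoli theorem, the classes in (A3) and (A4) are compact for locally uniform convergence of $(g,g')$ and $(\rho,\rho',\rho'')$. Integration by parts gives $E\rho_0'(\varepsilon)=0$ and $E\rho_0''(\varepsilon)=E\rho_0'(\varepsilon)^2\ge1/E\varepsilon^2\ge c$. Condition (A3) gives $Eg_0'(U)^2\ge c$.

We use two published inequalities.

- The singular values of an $m\times j$ standard Gaussian matrix, $j\le m$, lie in $\sqrt m\pm(\sqrt j+\sqrt{2t})$ with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001).
- For $\mathbf G\sim N(0,\mathbf C)$ and a positive smooth $F=F(\mathbf G)$, we have $E(F\log F)-EF\log EF\le\frac12E(\nabla F^\tau\mathbf C\nabla F/F)$ (Gross, 1975).

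Join distinct $j,l$ by an edge if $|\Sigma_{jl}|>1/(\bar s\log d)$. Since $\sum_l\Sigma_{jl}^2\le L^2$, all degrees are at most $N=(L\bar s\log d)^2$. For $|D|\le\bar s$, let $D^\circ$ consist of the elements of $D$ that lie in $S$ or are joined to $S$ by a path inside $S\cup D$. Put
$$D^+=S\cup D^\circ,\quad a=|S\setminus D|,\quad b_1=|D^\circ\setminus S|,\quad b_2=|D\setminus D^\circ|,\quad\Delta(D)=(a+b_1+b_2)\log d.$$
No edge joins $D\setminus D^\circ$ to $D^+$, so
$$\|\Sigma_{D\setminus D^\circ,D^+}\|\le2/\log d.\tag{A.1}$$

The elements of $D^\circ\setminus S$ can be listed so that each is adjacent to $S$ or to an earlier one. Given $(a,b_1)$, there are therefore at most $s^a(2\bar sN)^{b_1}$ possible sets $D^\circ$. Let
$$\omega=\log(2\bar sN\log d)=o(\log d),\qquad t_1=(a+b_1)\omega,\qquad t_2=t_1+b_2(\omega+\log d).$$
Summing geometric series with ratio $1/\log d$ gives
$$\sum_{D^\circ\ne S}e^{-t_1}\to0,\qquad\sum_{D\ne S}e^{-t_2}\to0,\tag{A.2}$$
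where the first sum runs over distinct sets $D^\circ$.

**Lemma A.1.** *If $n'\ge(1+2\delta)n^*$ and $|D|\le\bar s$, then*
$$n'I(D^\circ)+(1+\delta)(|D|-s)\log d-b_2\log d\ge c\,\Delta(D).$$

*Proof.* By (2.2), $n^*I(D^\circ)\ge(a-b_1)_+\log d$. Since $S\setminus D^\circ=S\setminus D$, (2.3) and (2.2) also give $n^*I(D^\circ)\ge cn^*I(S\cap D)\ge ca\log d$. Use the first bound with weight $1+\delta$ and the second with weight $\delta$. As $|D|-s=b_1+b_2-a$, the left side is at least $\{c\delta a+(b_1-a)_++\delta b_2\}\log d$. □

The next lemma is a rotation argument of a kind common for Gaussian designs; see, for example, Zhao et al. (2022). Let $\mathbb T$ be the $m\times d$ design matrix of one fold. Let $\mathbf F$ consist of at most four fixed linear forms in $\mathbf T$ with identity covariance. Let $\Pi$ be the projection of $\mathbb R^m$ onto the span of their sample values.

**Lemma A.2.** *Let $\zeta=\zeta(\mathbf F,\varepsilon)\in\mathbb R^j$, $j\le2$, have bounded fourth moments and satisfy $E(\zeta\mathbf F^\tau)=0$. Its $m\times j$ sample matrix can be written as*
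$$\boldsymbol\zeta=\Pi\boldsymbol\zeta+\mathbb O\mathbf N,\qquad\mathbb O^\tau\mathbb O=\mathbf I,\quad\Pi\mathbb O=0,\quad\mathbf N\succeq0,$$
*with $\|\Pi\boldsymbol\zeta\|^2=O_P(E\|\mathbf F\|^2\|\zeta\|^2)$ and $\mathbf N^2/m=E(\zeta\zeta^\tau)+o_P(1)$. The Gram matrix of $(\mathbb T,\mathbb O)$ has the same law as it has when $\boldsymbol\zeta$ is replaced by a standard Gaussian matrix independent of $\mathbb T$.*

*Proof.* Take the polar decomposition of $(\mathbf I-\Pi)\boldsymbol\zeta$. The sum $\sum_i\mathbf F_i\zeta_i^\tau$ has mean square $mE\|\mathbf F\|^2\|\zeta\|^2$, and $\sum_i\mathbf F_i\mathbf F_i^\tau\succeq m\mathbf I/2$ w.h.p. This bounds $\Pi\boldsymbol\zeta$. Chebyshev's inequality then gives the claim on $\mathbf N$.

Write $\mathbb T$ as its population regression on $\mathbf F$ plus a residual matrix. The residual matrix is independent of the sample values of $(\mathbf F,\varepsilon)$, and its law is invariant under orthogonal maps of $\mathbb R^m$. Condition on those values and on the Gaussian matrix. Some orthogonal map fixes the range of $\Pi$ pointwise and carries one frame $\mathbb O$ to the other. It preserves Gram matrices and the conditional law of $\mathbb T$. □

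### A.3. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* For independent observations,
$$\Sigma=\tfrac12E(\mathbf T_1-\mathbf T_2)(\mathbf T_1-\mathbf T_2)^\tau,\qquad\mathcal M=E(\mathbf T_1-\mathbf T_2)(\mathbf T_3-\mathbf T_4)^\tau1(Y_1\le Y_5,\,Y_3\le Y_5).$$
Each entry is the mean of a variable with bounded variance. Fix $\kappa>0$. The median of means over disjoint blocks of a large fixed size estimates an entry within $\kappa$, except with probability $e^{-c_\kappa n}$. If $\log d\le c_\kappa n/3$, this holds for all entries w.h.p.

The quotient $v^\tau\mathcal Mv/v^\tau\Sigma v$ is then estimated within $C\kappa$, uniformly over unit vectors with at most $L$ nonzero entries. By the eigenvalue gap, the maximizer of the estimated quotient over these vectors is within $C\sqrt\kappa$ of $\pm v_0$. For small $\kappa$, thresholding it at $1/(2L)$ returns $S$. □

*Proof of Proposition 2.2.* Write $\mathbf W=\mathbf W^\circ+\mathbf G$, where $\mathbf W^\circ=E(\mathbf W\mid\mathbf T_D)$ and $\mathbf G\sim N(0,\mathbf C_D)$ is independent of $\mathbf T_D$. Then $I(D)$ is the mutual information between $\mathbf G$ and $(Y,\mathbf W^\circ)$.

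We have $\mathrm{tr}\,\mathbf C_D\le L\|\gamma_A\|^2$. Also, for every real $x$,
$$\mathrm{Var}(V+xU\mid\mathbf T_D)\ge L^{-1}(\|\beta_{0,A}\|^2+x^2\|\theta_{0,A}\|^2).$$
Averaging over $x$ with the law of $g_0'(U)$ shows that $\mathrm{tr}(\mathbf J\mathbf C_D)\asymp\|\gamma_A\|^2$.

Apply Gross's inequality to $F=p_{\xi_0}(y\mid\mathbf W^\circ+\mathbf G)$, integrate over $y$, and average over $\mathbf W^\circ$. This gives $I(D)\le\frac12\mathrm{tr}(\mathbf J\mathbf C_D)$, as in Aras et al. (2019).

For the reverse bound, let $\chi=\psi_{\xi_0}(Y,\mathbf W^\circ)$ and $\phi=\mathbf G^\tau\chi-\frac12\chi^\tau\mathbf C_D\chi$. If $\mathbf G$ were independent of $(Y,\mathbf W^\circ)$, we would have $Ee^\phi=1$. The variational formula for relative entropy therefore gives $I(D)\ge E\phi$.

Put $r^2=\mathrm{tr}\,\mathbf C_D$. By the Lipschitz conditions, both $E(\partial\chi/\partial\mathbf G)$ and $E(\chi\chi^\tau)$ equal $\mathbf J+O(r)$. Gaussian integration by parts yields $E\phi=\frac12\mathrm{tr}(\mathbf J\mathbf C_D)+O(r^3)$, which proves (2.4).

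Finally, reveal an independent summand of $\mathbf G$ with covariance $(1-t)\mathbf C_D$. This can only decrease the conditional entropy of $Y$, so the same argument gives
$$I(D)\ge\tfrac t2\mathrm{tr}(\mathbf J\mathbf C_D)-Ct^{3/2}\|\gamma_A\|^3.$$
A small constant $t$ gives the first inequality of (2.3). The upper bound on $n^*$ follows from $s-|D|\le|A|$. The lower bounds follow by taking $D=S\setminus\{j\}$ and $D=\emptyset$. □

We record one more fact. Jensen's inequality gives
$$|\log p(Y\mid\mathbf T_D)|\le C(1+Y^2+\|\mathbf W^\circ\|^2).\tag{A.3}$$
So the log ratio in (2.2) is sub-exponential, uniformly in $D$. By dominated convergence, $I(D)$ is a continuous function of $(\mathrm{Cov}\,\mathbf W,\mathbf C_D,g_0,\rho_0)$. These range over a compact set, so the continuity is uniform.

### A.4. Proof of Theorem 3.1

Steps A.1–A.3 concern one pilot $\hat\xi$. It uses $n'=(K-1)m\ge(1+2\delta)n^*$ observations, with log-likelihood $\ell$. For conditional densities put $h^2(p_1,p_2)=1-E\int\sqrt{p_1p_2}\,dy$.

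**Step A.1. Reduction to finitely many densities.** We have $\ell(\xi)\le Ln$ for all $\xi$, and $\ell(\xi_0)\ge-Cn$ w.h.p. Since $s\log d\le Cn$, the pilot's support has size at most $Cn/\log d$ w.h.p. We consider only supports $D$ of such size.

The singular value bound and a union bound over $e^{Cn}$ supports show that, w.h.p., $\sum_i(w^\tau\mathbf T_i)^2\le Cn\|w\|^2$ for all $w$ supported on any $S\cup D$. Also $\sum_iY_i^2\le Cn$ w.h.p.

Fix $\kappa\in(0,1/2)$ and a large $M$. By compactness, there are $r>0$ and a finite set of pairs $(g_1,\rho_1)$ with the following property. Each admissible $(g,\rho)$ has a pair in the set such that
$$p_{g,\rho}(y\mid\mathbf w)\le e^\kappa p_{g_1,\rho_1}(y\mid\mathbf w_1)\quad\text{if }|y|\le M,\ \|\mathbf w\|\le M,\ \|\mathbf w-\mathbf w_1\|\le r.\tag{A.4}$$

Given $\xi$ with support $D$, round its coefficients to a fixed $r/M$-net on $D$. Then replace $\mathbf T_{D\setminus D^\circ}$ by
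$$\tilde{\mathbf T}=\mathbf T_{D\setminus D^\circ}-E(\mathbf T_{D\setminus D^\circ}\mid\mathbf T_{D^+}).$$
Call the resulting indices $\tilde{\mathbf W}$. By (A.1), for large $d$ the difference $\tilde{\mathbf W}-\mathbf W_\xi$ is a linear map of $\mathbf T_{S\cup D}$ with norm at most $2r/M$. Define
$$\bar p(y\mid\mathbf T)=(1-\kappa)\,p_{g_1,\rho_1}(y\mid\tilde{\mathbf W})+\tfrac\kappa2e^{-|y|}.$$
For each $D$ this produces a nonrandom family of at most $\exp\{C_{\kappa,M}(1+|D|)\}=e^{o(n)}$ densities.

Call an observation bad if $(Y,\mathbf W_\xi,\tilde{\mathbf W})$ violates a restriction in (A.4). By Markov's inequality, at most $Cn/M^2$ observations are bad. Under the law generated by $\xi$, the probability of being bad is at most $C/M^2$. At a good observation $\log(p_\xi/\bar p)\le3\kappa$. At a bad one it is at most $L+\log(2/\kappa)+|Y|$. Choose $M$ large in terms of $\kappa$ and use the Cauchy–Schwarz inequality. We obtain, simultaneously for all $\xi$,
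$$\ell(\xi)\le\sum_i\log\bar p(Y_i\mid\mathbf T_i)+4\kappa n,\qquad h^2(p_\xi,\bar p)\le3\kappa.\tag{A.5}$$

**Step A.2. The pilot's support is nearly correct.** The density $\bar p$ depends on $\mathbf T$ only through $(\mathbf T_{D^\circ},\tilde{\mathbf T})$, and $\tilde{\mathbf T}$ is independent of $(\mathbf T_{D^\circ},Y)$. Hence
$$E\{\bar p(Y\mid\mathbf T)/p(Y\mid\mathbf T_{D^\circ})\}=1.$$
By Markov's inequality and (A.2), w.h.p., for all $D$ and $\bar p$,
$$\sum_i\log\frac{\bar p(Y_i\mid\mathbf T_i)}{p(Y_i\mid\mathbf T_{i,D^\circ})}\le t_2+\kappa n\le b_2\log d+2\kappa n.$$
There are only $e^{o(n)}$ sets $D^\circ$, because $t_1=o(n)$ uniformly. By (A.3) and Bernstein's inequality, w.h.p., for all of them,
$$\ell(\xi_0)-\sum_i\log p(Y_i\mid\mathbf T_{i,D^\circ})\ge n'I(D^\circ)-\kappa n.$$
Now let $D$ be the pilot's support. The pilot's penalized likelihood is at least that of $\xi_0$. With (A.5), this gives
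$$n'I(D^\circ)+(1+\delta)(|D|-s)\log d-b_2\log d\le7\kappa n.$$
By Lemma A.1, $\Delta(D)\le C\kappa n$ w.h.p.

**Step A.3. The pilot is consistent.** It follows that the pilot's $\bar p$ satisfies $\sum_i\log(\bar p/p_{\xi_0})\ge-C\kappa n$ and belongs to a nonrandom family of size $e^{C\kappa n}$. For a fixed $\bar p$, Markov's inequality applied to the square root of the likelihood ratio gives
$$P\Big\{\sum_i\log(\bar p/p_{\xi_0})\ge-x\Big\}\le\exp\{x/2-n'h^2(\bar p,p_{\xi_0})\}.$$
A union bound and (A.5) show that $h^2(p_{\hat\xi},p_{\xi_0})\le C\kappa$ w.h.p. As $\kappa$ is arbitrary,
$$\Delta(\hat S_k)=o_P(n),\qquad h(p_{\hat\xi_k},p_{\xi_0})=o_P(1).\tag{A.6}$$

Consider any nonrandom sequence with $h(p_\xi,p_{\xi_0})\to0$. Pass to a subsequence along which the four functions and the covariance of $(V,U,V_\xi,U_\xi)$ converge. By Fatou's lemma, the limiting conditional densities agree. Both error laws have mean zero, so in the limit
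$$V+g_0(U)=V_\xi+g(U_\xi)\ \text{ a.s.},\qquad\rho=\rho_0.$$

Condition (A1) gives $\mathrm{Var}(V-V_\xi-xU-x'U_\xi)\ge L^{-2}\mathrm{Var}(V-V_\xi)$ for all $x,x'$, and this passes to the limit. There $V-V_\xi$ is a function of $(U,U_\xi)$, so it vanishes. Thus $g_0(U)=g(U_\xi)$. Since $g_0$ is continuous and not constant, $(U,U_\xi)$ is degenerate, say $U_\xi=xU$. Then $\|\theta-x\theta_0\|\to0$, so $x=\pm1$.

Replacing $(\theta,g)$ by $(-\theta,g(-\,\cdot))$ changes only the sign of the second coordinate of $\mathbf Q_i$ and $\mathbf R_i$. We may therefore take $x=1$, and then $g=g_0$ in the limit. Dominated convergence and (A.6) now give
$$E\|\hat{\mathbf W}-\mathbf W\|^2+E\|\hat\psi-\psi\|^2+\|\mathbf A_{\hat\xi_k}-\mathbf J\|=o_P(1),\tag{A.7}$$
where the expectations are over an observation of fold $k$, given the other folds.

**Step A.4. A linear model for the corrected scores.** Condition on the folds other than $k$, and write $\mathbf A_k,\mathbf B_k$ for $\mathbf A_{\hat\xi_k},\mathbf B_{\hat\xi_k}$. Then
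$$\mathbf Q_i=\mathbf A_k\mathbf W_i+\psi_i+e_i+(\hat{\mathbf B}_k-\mathbf B_k)\hat{\mathbf W}_i,\qquad e=\hat\psi-\psi+\mathbf B_k\hat{\mathbf W}-\mathbf A_k\mathbf W.\tag{A.8}$$
By (2.5) and $E(\psi\mid\mathbf T)=0$, the vector $e$ is the residual of $\hat\psi-\psi$ after linear projection on $\mathbf T$. Hence $E\|e\|^2=o_P(1)$. Each moment of $e$ is bounded. Chebyshev's inequality gives $\hat{\mathbf B}_k-\mathbf B_k=O_P(n^{-1/2})$, so the sample matrix of the last term in (A.8) has norm $O_P(1)$. With $\mathbf H=(\mathbf J+\eta\mathbf I)^{-1/2}$, we also have
$$\hat{\mathbf H}_k:=(\hat{\mathbf J}_k+\eta\mathbf I)^{-1/2}=\mathbf H+o_P(1).$$

Stack the $\mathbf R_i^\tau$ into an $n\times2$ matrix $\mathbf R=\boldsymbol\mu+\boldsymbol\nu$, where $\boldsymbol\mu$ has rows $(\hat{\mathbf H}_k\mathbf A_k\mathbf W_i)^\tau$. Let $P_D$ be the block-diagonal matrix that projects each fold onto its columns in $D$. We claim that, w.h.p. and uniformly in $D\ne S$, with $\Delta=\Delta(D)$,
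$$\begin{aligned}\|(P_{D^+}-P_{D^\circ})\boldsymbol\nu\|+\|(P_{D^+}-P_S)\boldsymbol\nu\|&=o(\sqrt\Delta),\\\|(P_D-P_{D^\circ})\boldsymbol\nu\|&\le\sqrt{2b_2\log d}+o(\sqrt\Delta).\end{aligned}\tag{A.9}$$

First replace $\boldsymbol\nu$ by an independent standard Gaussian matrix. The three squared norms are then chi-squared with at most $2Ka$, $2Kb_1$ and $2Kb_2$ degrees of freedom. The first two depend only on $D^\circ$. The bound $P(\sqrt{\chi_j^2}>\sqrt j+\sqrt{2t})\le e^{-t}$, with $t=t_1$ or $t_2$, and (A.2) prove (A.9) in this case.

Two operations preserve (A.9). One is adding a matrix of norm $O_P(1)$, because $\Delta\ge\log d\to\infty$. The other is multiplying each fold on the right by a matrix of operator norm at most $1+o_P(1)$. So (A.9) holds for the frames $\sqrt m\,\mathbb O$ obtained from the Gaussian matrix.

The norms in (A.9) depend only on the Gram matrices of the folds. Apply Lemma A.2 to $\zeta=\mathbf H\psi$, with $\mathbf F$ spanning $\mathbf W$. These variables do not involve the pilots, so the folds are independent and the equality in law holds jointly. Since $E(\zeta\zeta^\tau)\preceq\mathbf I$, (A.9) holds for the rows $\mathbf H\psi_i$, and hence for $\hat{\mathbf H}_k\psi_i$.

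Next apply Lemma A.2 to $\zeta=e$, one fold at a time given the others, with $\mathbf F$ spanning $(\mathbf W,\hat{\mathbf W})$. Now $\|\mathbf N\|_{\rm op}/\sqrt m=o_P(1)$, so these terms contribute $o_P(\sqrt\Delta)$ uniformly. This proves (A.9).

**Step A.5. Comparison of the criteria.** By (A.6), w.h.p. the search range in Step 3 contains $S$ and lies in $\{D:\Delta(D)\le2\eta n\}$. This nonrandom family has at most $e^{3\eta n}$ members, each of size $o(n)$. It contains $D^\circ$ whenever it contains $D$.

In each fold, the residual cross-product matrix of $\mathbf W$ on $\mathbf T_D$ is Wishart with $m-|D|$ degrees of freedom and scale $\mathbf C_D$. Use the singular value bound with $t=4\eta n$. W.h.p., all these matrices lie between $(1-C\sqrt\eta)m\mathbf C_D$ and $(1+C\sqrt\eta)m\mathbf C_D$.

The residual of a linear combination of $\mathbf W$ on $\mathbf T_{D^\circ}$ is a linear form in $\mathbf T_{D^+}$ that is uncorrelated with $\mathbf T_{D^\circ}$. By (A.1) and (A1), its correlation with any linear form in $\mathbf T_D$ is at most $2L/\log d$. Hence
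$$\{1-o(1)\}\mathbf C_{D^\circ}\preceq\mathbf C_D\preceq\mathbf C_{D^\circ}.$$
Put $z=\|(\mathbf I-P_{D^\circ})\boldsymbol\mu\|$. The last two paragraphs give
$$\|(P_D-P_{D^\circ})\boldsymbol\mu\|^2=z^2-\|(\mathbf I-P_D)\boldsymbol\mu\|^2\le C\sqrt\eta\,z^2.\tag{A.10}$$

W.h.p., $\mathbf A_k^\tau\hat{\mathbf H}_k^2\mathbf A_k=\mathbf J(\mathbf J+\eta\mathbf I)^{-1}\mathbf J+o_P(1)\succeq\mathbf J-2\eta\mathbf I$. Since $\mathrm{tr}\,\mathbf C_{D^\circ}\le C\,\mathrm{tr}(\mathbf J\mathbf C_{D^\circ})$, (2.3) yields
$$z^2\ge(1-C\sqrt\eta)\,n\,\mathrm{tr}(\mathbf J\mathbf C_{D^\circ})\ge2(1-C\sqrt\eta)\,nI(D^\circ).\tag{A.11}$$

By Pythagoras' theorem,
$$\mathrm{RSS}(D)-\mathrm{RSS}(S)=\|(P_{D^+}-P_{D^\circ})\mathbf R\|^2-\|(P_{D^+}-P_S)\mathbf R\|^2-\|(P_D-P_{D^\circ})\mathbf R\|^2.$$
Use $P_S\boldsymbol\mu=\boldsymbol\mu$, (A.9), (A.10) and $2z\sqrt\Delta\le z^2+\Delta$. The right side is at least
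$$(1-C\eta^{1/4})z^2-2b_2\log d-C\eta^{1/4}\Delta.$$
By (A.11), half the difference between the penalized criteria at $D$ and at $S$ is therefore at least
$$(1-C\eta^{1/4})\,nI(D^\circ)+(1+\delta)(|D|-s)\log d-b_2\log d-C\eta^{1/4}\Delta.$$
For small $\eta$ we have $(1-C\eta^{1/4})n\ge(1+2\delta)n^*$. Lemma A.1 then bounds the display below by $(c-C\eta^{1/4})\Delta>0$, for every $D\ne S$ in the search range. Thus $\hat S=S$ w.h.p. □

### A.5. Proof of Theorem 3.2

Call a placement separated if the closed graph neighbourhoods of the elements of $S$ are pairwise disjoint. The probability that this fails is at most $s^2(N+1)^2/\{\min(p,q)-s\}\to0$. For separated placements, $\|\Sigma_{SS}-\mathbf I\|\le1/\log d$. All $o(1)$ terms below are uniform over them.

**Step B.1. Proof of (i).** Let $|D|<s$, and let $A$ consist of the elements of $S$ whose closed neighbourhood misses $D$. By disjointness, $|A|\ge s-|D|$. Put $D'=D\cup(S\setminus A)$, so that $I(D)\ge I(D')$.

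There are no edges within $A$ or between $A$ and $D'$. Hence $\mathrm{Cov}(\mathbf T_A\mid\mathbf T_{D'})=\mathbf I+o(1)$ in operator norm. So $\mathbf C_{D'}$ differs by $o(\|\gamma_A\|^2)$ from its value under $\Sigma=\mathbf I$, while $\mathrm{Cov}\,\mathbf W$ and $\mathbf J$ differ by $o(1)$.

It follows that $I(D')=\{1+o(1)\}I_0(A)$ uniformly. Indeed, use (2.3) and (2.4) when $\|\gamma_A\|$ is small, and the uniform continuity noted after (A.3) otherwise. Therefore $n^*\le\{1+o(1)\}n_0^*$. Taking $D=S\setminus A$, for which $D'=D$, gives the reverse inequality.

**Step B.2. Proof of (ii).** Let $A$ be a sublist of coefficients attaining the maximum in $n_0^*$. Put $a=|A|$ and $r=\|\gamma_A\|$. Reveal the positions of all other coefficients, and let $\mathbf W^\circ$ be their contribution to $\mathbf W$. We construct a density $f(y\mid\mathbf W^\circ)$, free of the hidden positions, such that $\iota=\log\{p(Y\mid\mathbf T)/f(Y\mid\mathbf W^\circ)\}$ satisfies
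$$E\iota=\{1+o(1)\}I_0(A),\qquad E\iota^2\le CI_0(A)\tag{A.12}$$
for separated placements. Passing to subsequences, it suffices to treat two cases. In both, couple $\mathbf T_S=\Sigma_{SS}^{1/2}\mathbf T_S^0$ with $\mathbf T_S^0$ standard normal.

If $r$ is bounded away from zero, let $f$ be the conditional density of $Y$ given $\mathbf W^\circ$ under $\Sigma=\mathbf I$. Then (A.12) follows from (A.3), compactness and dominated convergence.

If $r\to0$, let $f=p_{\xi_0}(\cdot\mid\mathbf W^\circ)$ and write $\mathbf W-\mathbf W^\circ=(G_1,G_2)^\tau$. Then
$$\iota=\rho_0(\varepsilon+x)-\rho_0(\varepsilon),\qquad x=G_1+g_0'(U^\circ)G_2+O(G_2^2),$$
and $x$ is independent of $\varepsilon$. Taylor expansion gives $E\iota^2\le Cr^2$ and $E\iota=\frac12E\rho_0''(\varepsilon)\,Ex^2+O(r^3)$. By the coupling, $E\iota=\frac12\mathrm{tr}(\mathbf J\mathbf C_{S\setminus A})+o(r^2)$, with both matrices computed under $\Sigma=\mathbf I$. Now (2.3) and (2.4) give (A.12).

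Let $t=(1-\delta/2)a\log d$. Since $nI_0(A)\le(1-\delta)a\log d$, Chebyshev's inequality gives $P(\sum_i\iota_i>t)\to0$. Let $P_f$ be the law of the data when $Y$ is drawn from $f$. For each placement,
$$P(\tilde S=S)\le P\Big(\sum_i\iota_i>t\Big)+e^tP_f(\tilde S=S).$$
Given the revealed positions, $P_f$ is fixed. There are at least $\{\min(p,q)-s\}^a$ equally likely hidden placements, and at most $a!$ of them give the same support. The average of the last term is therefore at most
$$\left\{\frac{s\,d^{1-\delta/2}}{\min(p,q)-s}\right\}^a\to0.\qquad\square$$

### A.6. Proof of Theorem 3.3

By Theorem 3.1 we may replace $\hat S$ by $S$. Since $s=o(n)$, in each fold $\|\mathbb T_S^\tau\mathbb T_S/m-\Sigma_{SS}\|_{\rm op}=o_P(1)$. Hence $\mathbb L=(\mathbb T_S^\tau\mathbb T_S)^{-1}\mathbb T_S^\tau$ has operator norm $O_P(m^{-1/2})$.

**Step C.1. Least squares with uncorrelated noise.** Let $\zeta$ be a scalar variable as in Lemma A.2. It is uncorrelated with $\mathbf T$, so $E\|\mathbb T_S^\tau\boldsymbol\zeta\|^2\le Cms$ and
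$$\|\mathbb L\boldsymbol\zeta\|=O_P(\sqrt{s/m}).\tag{A.13}$$
Let $w$ be a nonrandom unit vector. For an independent standard Gaussian vector $\mathbf z$, the variable $w^\tau\mathbb L\mathbf z$ is conditionally normal with variance $\{1+o_P(1)\}w^\tau\Sigma_{SS}^{-1}w/m$. Since $w^\tau\mathbb L\mathbb O$ is a function of the Gram matrix, Lemma A.2 has two consequences.

(a) We have $w^\tau\mathbb L\mathbb O=O_P(1/m)$. If $E\zeta^2\to0$ and the higher moments are bounded, then $\|\Pi\boldsymbol\zeta\|=o_P(1)$ and $\mathbf N=o_P(\sqrt m)$. In that case $w^\tau\mathbb L\boldsymbol\zeta=o_P(m^{-1/2})$.

(b) If $\zeta$ is a function of $(U,\varepsilon)$, take $\mathbf F$ proportional to $U$. If also $w$ is orthogonal to $(0,\theta_0^\tau)^\tau$, then $w^\tau\mathbb L\Pi=0$. Provided $E\zeta^2\ge c$, it follows that
$$\frac{\sqrt m\,w^\tau\mathbb L\boldsymbol\zeta}{(E\zeta^2\cdot w^\tau\Sigma_{SS}^{-1}w)^{1/2}}\xrightarrow{L}N(0,1).$$

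**Step C.2. The linear part.** As in Brillinger (1983), $Y=V+UE\{g_0'(U)\}+\zeta$, where $\zeta$ is a function of $(U,\varepsilon)$ that is uncorrelated with $\mathbf T$. Moreover $E\zeta^2=\sigma_*^2\ge c$. Apply (A.13) and (b) to the whole sample, with $w=(\mathbf a^\tau,0)^\tau$. This proves both claims for $\hat\beta$.

**Step C.3. The index.** Take the second coordinate in (A.8). By (A.7), replacing $\hat{\mathbf W}_i$ by $\mathbf W_i$ in its last term changes the sample vector by $o_P(1)$ in norm. The $\mathbf Z$-block of the coefficient in fold $k$ is therefore
$$\{J_{22}+o_P(1)\}\theta_0+[\mathbb L\boldsymbol\psi_2]_Z+[\mathbb L\mathbf e_2]_Z+o_P(n^{-1/2}),$$
where the factor in braces is a scalar and $J_{22}\ge c$. Now (A.13) gives the rate for $\tilde\theta_k$ and for $\hat\theta$.

Take $w=(0,\mathbf b^\tau)^\tau$. Applying (a) given the other folds, we obtain
$$\mathbf b^\tau\hat\theta=\frac1{KJ_{22}}\sum_{k=1}^Kw^\tau\mathbb L_k\boldsymbol\psi_{2,k}+o_P(n^{-1/2}).$$
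The summands are independent. By (b), each is asymptotically normal with variance $J_{22}\,\mathbf b^\tau\Omega_Z\mathbf b/m$. Since $n=Km$, the stated limit follows. □
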